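\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\RAND}{\mathsf{RAND}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\CW}{\mathsf{CW}}
\newcommand{\IE}{\mathsf{IE}}
\newcommand{\FF}{\mathsf{FF}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\LB}{\mathrm{LB}}

\title{\bf When do bounds for natural and separable effects coincide?\\ A graphical classification for sequential mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural and separable effects rest on different assumptions, yet their sharp bounds are equal when one or two binary mediators and the outcome all share an unmeasured confounder. We determine how far this agreement extends. We consider a randomized binary exposure, a binary outcome and any number of ordered categorical intermediate variables, with no exclusion restrictions and an arbitrary graph of unmeasured confounding. Missing edges of the graph can be read either as single-world or as cross-world independencies among the counterfactuals of the measured variables. For every decomposition of the exposure into two components, the graphs fall into three explicit classes. In the first, separable effects and natural effects under either reading have the same sharp bounds for all data. In the second, the single-world assumptions add nothing to randomization, and the largest amount by which cross-world independence or separability can move a bound is exactly $1/4$, whatever the number of variables and levels. In the third, that amount tends to $1$ as the number of levels of one variable grows. For natural effects with time-varying post-treatment confounders we obtain a similar classification, with values $0$, $1/4$, $1/2$ and, in the limit, $1$.
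\end{abstract}

\section{Introduction}

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are contrasts of nested counterfactuals, in which the outcome and the mediators respond to different values of the exposure. Their usual identification formula needs independencies between counterfactuals from incompatible interventions. No experiment can check such cross-world assumptions; see Andrews and Didelez (2021). Separable effects (Robins and Richardson, 2010; Didelez, 2019; Stensrud et al., 2021) instead suppose that the exposure consists of components that act on different variables and could be assigned separately. In either framework, unmeasured confounding of the intermediate variables generally leaves only bounds.

Most explicit bounds concern one of two extremes. At one extreme the mediator has no unmeasured confounders. Here Robins and Richardson (2010), Tchetgen Tchetgen and Phiri (2014) and Miles et al.\ (2017) bound natural effects under single-world assumptions, while Miles et al.\ (2017) and Levis and Bonvini (2026) show what cross-world independence adds when there is a measured post-treatment confounder. At the other extreme only randomization is assumed. Sj\"olander (2009) and Gabriel et al.\ (2023) give the sharp bounds for one and two binary mediators. Using the linear programming method of Sachs et al.\ (2023), Breum et al.\ (2025) found that these are also the sharp bounds for the corresponding separable effects. They concluded that under unmeasured confounding the cross-world assumption should not drive the choice of estimand.

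Thus cross-world independence is decisive at one extreme and irrelevant at the other. In between, some pairs of variables are confounded and others are not. There the recanting district criterion of Shpitser (2013) decides point identification, but does not say what an assumption contributes once identification has failed. Sharp bounds are in general the values of polynomial programs, to be solved for one graph and one data distribution at a time (Duarte et al., 2024). Bellot (2026) characterizes when the program reduces to a linear one, for diagrams with at most two hidden causes per confounded component. We know of no earlier criterion for when the single-world and cross-world bounds agree.

In this work we give such a criterion, and we quantify the disagreement when it fails. The exposure is randomized and binary, the outcome is binary, and there are arbitrarily many ordered categorical intermediate variables, each of which may affect all later variables. For each separable effect and its natural counterpart, we sort all confounding graphs into three classes by conditions that can be checked by eye. The table gives the largest amount, over all data distributions, by which each set of assumptions can move a sharp bound.

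\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Confounding graph & Single-world assumptions & Cross-world independence\\
 & added to randomization & or separability added to both\\
\hline
full & $0$ & $0$\\
chained, not full & $0$ & $1/4$\\
broken & $1$ & $\to1$ as the number of levels grows\\
\hline
\end{tabular}
\end{center}

The finding of Breum et al.\ (2025) belongs to the first row, which we show is the only one where it holds for all data. The second row contains very sparse graphs, such as longitudinal models in which only consecutive measurements are confounded. For these graphs all the remaining no-confounding assumptions, in their single-world form, leave the randomization-only bounds unchanged. We also classify all graphs for natural effects with time-varying post-treatment confounders, where the further value $1/2$ appears.

Section \ref{sec:prelim} defines the models, and Section \ref{sec:estimands} the estimands and the randomization-only bounds. The classification is stated in Section \ref{sec:results} and compared with earlier results in Section \ref{sec:relation}. Section \ref{sec:example} contains a numerical example and Section \ref{sec:discussion} a discussion. Proofs are in the Supplementary Materials.

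\section{Preliminaries}\label{sec:prelim}

Let $A\in\{0,1\}$ be the exposure, let $V_1,\dots,V_K$ be the intermediate variables in temporal order, and let $V_n=Y$ be the outcome, where $n=K+1$. The variable $V_j$ takes values in $\{0,\dots,d_j-1\}$, with $d_j\ge2$ and $d_n=2$. A \emph{history} is a value of $(V_1,\dots,V_l)$ for some $l\geq 0$. For a history $g$ of length $j-1$, let $V_j(a,g)$ be the value of $V_j$ when $A$ is set to $a$ and the earlier variables to $g$. The array $R_j=(V_j(a,g))_{a,g}$ is the response function of $V_j$. We impose no exclusion restrictions on it.

The trajectory under exposure $a$ is $W^a$, defined recursively by $W^a_j=V_j(a,W^a_{<j})$. We assume consistency and randomization, $A\indep(R_1,\dots,R_n)$. Hence $W^a$ has the distribution $P_a$ observed in arm $a$. Write $P=(P_0,P_1)$. Let $P_a(g)$ be the probability that the trajectory begins with $g$, and let $p_a(\cdot\mid g)$ be the conditional distribution of the next variable, chosen arbitrarily if $P_a(g)=0$.

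\subsection{Single-world and cross-world models for a confounding graph}

A \emph{confounding graph} $H$ is any graph on $\{1,\dots,n\}$. An edge $i\leftrightarrow j$ allows unmeasured confounding of $V_i$ and $V_j$. Two disjoint sets of vertices are \emph{unlinked} if no edge joins them. We consider four sets of distributions of $(R_1,\dots,R_n)$.
\begin{description}
\item[$\RAND$.] There are no further restrictions.
\item[$\SW(H)$.] For every $a$, every $x$ and all unlinked $I,J$,
\[
(V_i(a,x_{<i}))_{i\in I}\indep(V_j(a,x_{<j}))_{j\in J}.
\]
\item[$\CW(H)$.] For all unlinked $I,J$, we have $(R_i)_{i\in I}\indep(R_j)_{j\in J}$.
\item[$\IE(H)$.] There are independent discrete variables $U_C$, one for each clique $C$ of $H$ including the singletons, such that $R_j$ is a function of $(U_C:j\in C)$.
\end{description}
These are nested: $\IE(H)\subseteq\CW(H)\subseteq\SW(H)\subseteq\RAND$. The models $\SW$ and $\CW$ differ only in whether independence is asserted across worlds. The models $\CW$ and $\IE$ are two common cross-world readings of bidirected edges, corresponding to the noise and clique expansions in Zhao (2025).

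If $H$ has no edges, $\SW(H)$ is the FFRCISTG model of Robins (1986) with a randomized exposure, and $\IE(H)$ is the structural equation model with independent errors. If $H$ is complete, all four models are equal. Every $P$ is compatible with every model, since the $V_j(a,g)$ can be drawn independently from $p_a(\cdot\mid g)$.

\subsection{Setting I: separable effects and their natural counterparts}

Suppose that $A$ has components $A^Y$ and $A^M$, that $Y$ responds directly to $A^Y$, and that each intermediate variable responds directly to exactly one of the two. Put $s_j=1$ if $V_j$ responds to $A^Y$ and $s_j=0$ otherwise. Thus $s_n=1$, and we assume that some $s_j=0$. The nested counterfactual of interest is
\begin{equation}\label{eq:XI}
X_j=V_j(s_j,X_{<j}),\qquad j=1,\dots,n.
\end{equation}
It is well defined whether or not the components exist. In this setting we put
\[
k=\max\{j:s_j=0\},\qquad S=\{1,\dots,k\}.
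\]
With $(V_1,V_2)=(L,M)$, the expanded models (a) and (b) of Breum et al.\ (2025) are $s=(0,0,1)$ and $s=(1,0,1)$.

\subsection{Setting II: natural effects with post-treatment confounders}

Here $S\subseteq\{1,\dots,K\}$ indexes the mediators, and the other intermediate variables are measured post-treatment confounders. We assume that the last intermediate variable is a mediator, as in $L_1,M_1,\dots,L_T,M_T,Y$, and put $k=K$. The mediators are set to their values under control:
\begin{equation}\label{eq:XII}
X_j=W^0_j\quad(j\in S),\qquad X_j=V_j(1,X_{<j})\quad(j\notin S).
\end{equation}
Thus $X_n=Y(1,M(0))$. We write $s_j=0$ for $j\in S$ and $s_j=1$ otherwise.

\section{Estimands and previous bounds}\label{sec:estimands}

In both settings let $\psi=\Pr(X_n=1)$. The natural direct and indirect effects are $\psi-P_0(Y=1)$ and $P_1(Y=1)-\psi$. The other decomposition of the total effect is obtained by exchanging the labels of $A$. It therefore suffices to bound $\psi$. For a model $\mathsf M$, the sharp bounds $\LB_{\mathsf M}(P)$ and $\UB_{\mathsf M}(P)$ are the infimum and supremum of $\psi$ over the members of $\mathsf M$ compatible with $P$.

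In Setting I the separable effects replace $\psi$ by $\Pr\{Y(A^Y=1,A^M=0)=1\}$. As in Breum et al.\ (2025), their model is the FFRCISTG model for the expanded DAG, which contains the two components and the unmeasured baseline variables, here the $U_C$. If the component acting on $V_j$ is set to $a_j$, the trajectory has distribution
\[
\sum_u\prod_C\Pr(U_C=u_C)\prod_j\kappa_j\bigl(x_j\mid a_j,x_{<j},(u_C)_{C\ni j}\bigr)
\]
for unrestricted kernels $\kappa_j$. The same formula gives the distributions of $W^0$, $W^1$ and $X$ under $\IE(H)$, because each kernel can be realized with independent noise. This is the correspondence of Robins and Richardson (2010). Consequently, \emph{the sharp bounds for separable effects are those under $\IE(H)$, and the sharp bounds for natural effects without cross-world assumptions are those under $\SW(H)$.}

In both settings, induction on $j$ shows that
\begin{equation}\label{eq:agree}
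W^0_S=W^1_S\quad\Longrightarrow\quad X=W^1 .
\end{equation}
The Fr\'echet inequality then gives bounds that are valid under randomization alone:
\begin{equation}\label{eq:bench}
b_1\le\psi\le1-b_0,\qquad b_y=\max_m\bigl\{P_0(V_S=m)+P_1(V_S=m,Y=y)-1\bigr\}_+ .
\end{equation}
This is the formula of Sj\"olander (2009) applied to the vector $V_S$; for two binary mediators see Gabriel et al.\ (2023). It serves as our benchmark. Its sharpness under $\RAND$ is the case of complete $H$ in the theorems below.

We measure the contribution of each set of assumptions by
\[
\Delta_{\rm sw}=\sup_P\{\UB_{\RAND}(P)-\UB_{\SW}(P)\},\qquad
\Delta_{\rm cw}=\sup_P\{\UB_{\SW}(P)-\UB_{\mathsf M}(P)\},
\]
where $\mathsf M$ is $\CW(H)$ or $\IE(H)$. Every statement about $\Delta_{\rm cw}$ below holds for both choices. Exchanging the labels of $Y$ shows that the lower bounds give the same two suprema.

\section{Novel bounds results}\label{sec:results}

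\begin{definition}
A \emph{chain} from $i\in S$ is a path $i\leftrightarrow j_1\leftrightarrow\dots\leftrightarrow j_r=n$ in $H$ with $i<j_1<\dots<j_r$ such that
\begin{itemize}
\item in Setting I, $s_{j_1}\ne s_i$;
\item in Setting II, none of $j_1,\dots,j_r$ belongs to $S$.
\end{itemize}
The graph $H$ is \emph{chained} if there is a chain from every $i\in S$, and \emph{broken} otherwise. It is \emph{full} if each of $1,\dots,k$ is adjacent to every other vertex.
\end{definition}

A full graph is chained: use $i\leftrightarrow n$ if $s_i=0$, and $i\leftrightarrow k\leftrightarrow n$ if $s_i=1$. When $k=K$, full means complete.

\subsection{Setting I}

\begin{theorem}\label{thm:I}
Consider Setting I, with any $K$, $s$, $H$ and $d_1,\dots,d_K\ge2$.
\begin{enumerate}
\item[(i)] If $H$ is full, the bounds \eqref{eq:bench} are sharp under all four models, for every $P$.
\item[(ii)] If $H$ is chained but not full, the bounds \eqref{eq:bench} are sharp under $\SW(H)$ for every $P$, and $\Delta_{\rm cw}=1/4$.
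\item[(iii)] If $H$ is broken, then $\Delta_{\rm sw}=1$ and $\Delta_{\rm cw}\ge1-1/d_i$ for an index $i\in S$ that depends only on the graph and the estimand. More precisely, for some $P$ the sharp bounds are $[0,1]$ under $\SW(H)$ and lie within $[0,1/d_i]$ under $\CW(H)$ and $\IE(H)$.
\end{enumerate}
The statements about $\Delta_{\rm sw}$ and $\Delta_{\rm cw}$ remain true if the suprema are restricted to strictly positive $P$.
\end{theorem}

\begin{corollary}
In Setting I, the sharp bounds for the separable effects equal the sharp bounds for the natural effects under $\SW(H)$, for every $P$, if and only if $H$ is full. The randomization-only bounds are sharp under $\SW(H)$ for every $P$ if and only if $H$ is chained.
\end{corollary}

For example, consider $L_1,M_1,\dots,L_T,M_T,Y$, where the $M_t$ respond to $A^M$ and the other variables to $A^Y$. If only consecutive variables are confounded, $H$ is chained. Although just $2T$ of the $T(2T+1)$ pairs are confounded, the single-world bounds are exactly those under arbitrary confounding.

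The reason is that a confounded variable can respond to an intervention on its neighbour. If $i\leftrightarrow j$, the response function of $V_j$ may compare the value of $V_i$ that it receives with the value $V_i$ would have taken naturally. A mismatch never occurs in either arm of the trial, so the data do not restrict the response to it. Along a chain, each variable can respond by creating a new mismatch, until the outcome is reached.

\subsection{Setting II}

\begin{theorem}\label{thm:II}
Consider Setting II, with any $K$, $S\ni K$, $H$ and $d_1,\dots,d_K\ge2$. All statements of Theorem \ref{thm:I} hold, except that in (ii)
\[
\Delta_{\rm cw}=\begin{cases}1/4&\text{if every vertex outside $S$ is adjacent to all later vertices,}\\[2pt] 1/2&\text{otherwise.}\end{cases}
\]
\end{theorem}

\subsection{Results for a given data distribution}

The quantity $\Delta_{\rm cw}$ is a supremum over distributions. The next result concerns a fixed $P$. For $i\in S$, let $q_{a,i}(m)$ be the conditional probability in arm $a$ that $V_i=m_i$, given that the earlier variables in $S$ agree with $m$. Put
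\[
\rho(m)=\prod_{i\in S}\{q_{0,i}(m)+q_{1,i}(m)-1\}_+,\qquad
\beta_y=\sum_m\rho(m)\,P_1(Y=y\mid V_S=m).
\]
Conditional distributions given null events can be chosen arbitrarily, since they are multiplied by zero.

\begin{proposition}\label{prop:data}
Consider Setting I with $H$ chained. The following hold under both $\CW(H)$ and $\IE(H)$.
\begin{enumerate}
\item[(a)] $b_1\le\LB\le\beta_1$ and $1-\beta_0\le\UB\le1-b_0$. In particular, the sharp bounds are $[0,1]$ if, for some $i\in S$, no $q_{a,i}(m)$ exceeds $1/2$.
\item[(b)] Let $k=K$, let $H$ be incomplete and let $P$ be strictly positive. Then $\UB<1-b_0$ whenever $b_0>0$, and $\LB>b_1$ whenever $b_1>0$.
\item[(c)] Let $s=(0,\dots,0,1)$, let the edges of $H$ be exactly $i\leftrightarrow n$ for $i\le K$, and let $P$ be strictly positive. Then the sharp bounds are
\[
\max_m\{\rho(m)-P_1(V_S=m,Y=0)\}_+\le\psi\le1-\max_m\{\rho(m)-P_1(V_S=m,Y=1)\}_+ .
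\]
\end{enumerate}
\end{proposition}

Under the conditions of (b), disagreement is therefore the rule: every informative single-world bound is strictly improved by separability.

\section{Relation of novel and previous bounds}\label{sec:relation}

\subsection{Two intermediate variables}

Table \ref{tab:two} applies the theorems to $(L,M,Y)$. The last row is the confounding structure of Gabriel et al.\ (2023) and Breum et al.\ (2025). The expanded models (a) and (b) have the same bounds there because both have $S=\{1,2\}$. They behave differently under partial confounding, and for both of them the agreement between natural and separable bounds fails as soon as any one edge is removed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline
 & \multicolumn{3}{c}{Setting I} & Setting II\\
Confounded pairs & (a) $s=(0,0,1)$ & (b) $s=(1,0,1)$ & $s=(0,1,1)$ & $S=\{2\}$\\
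\hline
none & 1&1&1&1\\
$LM$ & 1&1&1&1\\
$LY$ & 1&1&$1/4$&1\\
$MY$ & 1&1&1&$1/2$\\
$LM,\ LY$ & 1&1&0&1\\
$LM,\ MY$ & 1&$1/4$&$1/4$&$1/2$\\
$LY,\ MY$ & $1/4$&1&$1/4$&$1/2$\\
all & 0&0&0&0\\
\hline
\end{tabular}
\caption{$\Delta_{\rm cw}$ for two intermediate variables. An entry $1$ is a limit as the numbers of levels grow; with binary variables the value is at least $1/2$. The other entries are exact for all numbers of levels.}
\label{tab:two}
\end{table}

The table also shows that the classification is not determined by the districts of the graph, which govern point identification (Shpitser, 2013). The last four graphs each have a single district, yet in column (a) they fall into all three classes.

\subsection{Single-world models with explicit hidden variables}

The model $\SW(H)$ restricts only counterfactuals of measured variables, as do the assumptions behind the natural effect bounds cited in the introduction. One can instead impose an FFRCISTG model on a DAG that contains the $U_C$. The g-formula shows that this gives a submodel of $\SW(H)$. If the $U_C$ may be affected by $A$, Theorems \ref{thm:I} and \ref{thm:II} are unchanged, because every member of $\SW(H)$ that we construct is generated within each arm by independent clique variables.

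If the $U_C$ must be baseline variables, the resulting model $\FF(H)$ lies between $\IE(H)$ and $\SW(H)$. For it we have a weaker result.

\begin{proposition}\label{prop:ff}
In Setting I, $\sup_P\{\UB_{\FF}(P)-\UB_{\IE}(P)\}$ is $0$ if $H$ is full, at most $1/4$ if $H$ is chained, and at least $1-1/d_i$ if $H$ is broken, with $i$ as in Theorem \ref{thm:I}. For chained $H$ it equals $1/4$ if some $u,v$ with $s_u\ne s_v$ are nonadjacent.
\end{proposition}

We do not determine this supremum for the remaining chained graphs, and we do not claim that \eqref{eq:bench} is sharp under $\FF(H)$ for every chained graph.

\section{Numerical example}\label{sec:example}

Let $L$ and $M$ be binary and let both respond to $A^M$. Suppose that each is confounded with $Y$ but not with the other. Take any strictly positive $P$ with $P_a(L=0)=P_a(M=0\mid L=0)=3/4$ in both arms, $P_1(Y=1\mid L=M=0)=0.9$ and $P_0(Y=1)=0.1$. Then $b_0=0$, $b_1=0.06875$ and $\rho(0,0)=1/4$. Theorem \ref{thm:I} and Proposition \ref{prop:data}(c) give the following sharp bounds for the direct effect.

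\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llc}
\hline
Estimand & Assumptions & Bounds\\
\hline
natural or separable & randomization & $[-0.031,\,0.900]$\\
natural & also $L(a)\indep M(a,\ell)$ & $[-0.031,\,0.900]$\\
natural & $\CW(H)$ & $[0.094,\,0.900]$\\
separable & expanded DAG for $H$ & $[0.094,\,0.900]$\\
\hline
\end{tabular}
\end{center}

The data determine the sign of the separable direct effect. Under the single-world assumptions for the same graph they do not determine the sign of the natural direct effect.

\section{Discussion}\label{sec:discussion}

For sequential categorical mediators, we have found exactly which confounding graphs make cross-world independence irrelevant to the sharp bounds. The classification can be consulted before any bound is computed. For a full graph, \eqref{eq:bench} is the answer in both frameworks. For a chained graph it is still the single-world answer, so any narrower interval returned by a program based on structural equations owes its entire improvement to assumptions beyond $\SW(H)$. For a broken graph both kinds of assumption can matter greatly, and it is worth reporting bounds under each.

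Our results do not cover exclusion restrictions among the intermediate variables, a confounded exposure, or contrasts of two unidentified nested counterfactuals. Apart from the case in Proposition \ref{prop:data}(c), we do not give closed forms for the separable bounds in the middle class. We have not considered sampling variability.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, R. M. and Didelez, V. (2021). Insights into the cross-world independence assumption of causal mediation analysis. \emph{Epidemiology} 32, 209--219.

Bellot, A. (2026). A graphical criterion for linear causal bounds. arXiv:2611.33950.

Breum, M. S., Didelez, V., Gabriel, E. E. and Sachs, M. C. (2025). Bounds for causal mediation effects. arXiv:2512.11549.

Didelez, V. (2019). Defining causal mediation with a longitudinal mediator and a survival outcome. \emph{Lifetime Data Analysis} 25, 593--610.

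Duarte, G., Finkelstein, N., Knox, D., Mummolo, J. and Shpitser, I. (2024). An automated approach to causal inference in discrete settings. \emph{J. Amer. Statist. Assoc.} 119, 1778--1793.

Gabriel, E. E., Sachs, M. C. and Sj\"olander, A. (2023). Sharp nonparametric bounds for decomposition effects with two binary mediators. \emph{J. Amer. Statist. Assoc.} 118, 2446--2453.

Levis, A. W. and Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.

Miles, C., Kanki, P., Meloni, S. and Tchetgen Tchetgen, E. (2017). On partial identification of the natural indirect effect. \emph{Journal of Causal Inference} 5(2).

Pearl, J. (2001). Direct and indirect effects. \emph{Proceedings of UAI}, 411--420.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. \emph{Epidemiology} 3, 143--155.

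Robins, J. M. and Richardson, T. S. (2010). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press.

Sachs, M. C., Jonzon, G., Sj\"olander, A. and Gabriel, E. E. (2023). A general method for deriving tight symbolic bounds on causal effects. \emph{J. Comput. Graph. Statist.} 32, 567--576.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science} 37, 1011--1035.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{Proceedings of AAAI}, 1219--1226.

Sj\"olander, A. (2009). Bounds on natural direct effects in the presence of confounded intermediate variables. \emph{Statistics in Medicine} 28, 558--571.

Stensrud, M. J., Hern\'an, M. A., Tchetgen Tchetgen, E. J., Robins, J. M., Didelez, V. and Young, J. G. (2021). A generalized theory of separable effects in competing event settings. \emph{Lifetime Data Analysis} 27, 588--631.

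Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

Tchetgen Tchetgen, E. J. and Phiri, K. (2014). Bounds for pure direct effect. \emph{Epidemiology} 25, 775--776.

Zhao, Q. (2025). On statistical and causal models associated with acyclic directed mixed graphs. arXiv:2501.03048.

\endgroup

\newpage
\centerline{\bf\LARGE Supplementary Materials}
\bigskip
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\noindent By the symmetry in $Y$ we treat only upper bounds. Part (i) of the theorems is proved in Section \ref{s:full}, part (ii) in Sections \ref{s:sw}--\ref{s:attain}, and part (iii) in Section \ref{s:broken}. Section \ref{s:pos} deals with strictly positive distributions.

\section{Two lemmas}

The first lemma is a standard fact about couplings.

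\begin{lemma}\label{lem:couple}
Any two distributions $p,q$ on a finite set have a coupling $(Z,Z')$ with $\Pr(Z=Z'=x)=\{p(x)+q(x)-1\}_+$ for every $x$. At most one of these numbers is positive.
\end{lemma}

\begin{proof}
The last claim holds because $p+q$ has total mass $2$. If $p(x)+q(x)>1$ for some $x$, place $\{Z\ne x\}$ and $\{Z'\ne x\}$ on disjoint events. Otherwise we need a coupling with $Z\ne Z'$. By the marriage theorem for measures (Strassen, 1965), one exists if $p(B)\le q\{z':z'\ne z\text{ for some }z\in B\}$ for every set $B$. For $B=\{x\}$ this reads $p(x)\le1-q(x)$, and for larger $B$ the right side is $1$.
\end{proof}

Apply the lemma to $W^0_S$ and to the variable that equals $W^1_S$ if $W^1_n=0$ and an extra symbol otherwise. This gives a coupling of $P_0$ and $P_1$ with
\begin{equation}\label{eq:opt}
\Pr(W^0_S=W^1_S,\ W^1_n=0)=b_0 .
\end{equation}

The second lemma passes a mismatch along a chain. Making a variable check its inputs against a shared latent variable is a familiar device in non-identification proofs (Shpitser and Pearl, 2006; Shpitser, 2013). Here the construction must reproduce an arbitrary $P$.

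In Setting I, call $j$ \emph{live} if $j=n$ or an increasing path in $H$ leads from $j$ to $n$. In Setting II, require in addition that the path, including $j$, avoids $S$. Let $H$ be chained. For $i\in S$, let $c(i)$ be the second vertex of a chain from $i$. For live $i\notin S$ with $i<n$, let $c(i)$ be a later live neighbour. Then $c$ is defined at each of its values other than $n$. Put $e_i=\{i,c(i)\}$ where $c(i)$ is defined, and $e_i=\{i\}$ elsewhere.

Take any random arrays $N^a_j(g)$, for $a\in\{0,1\}$ and $j\le n$, and $D_j(g)$, for $j\in S$, indexed by histories $g$ of length $j-1$ and taking values in the range of $V_j$. Say that $j$ is \emph{triggered} at $g$ if $g_i\ne N_i^{s_j}(g_{<i})$ for some $i$ with $c(i)=j$. Define $V_j(a,g)=N^a_j(g)$, except when $a=s_j$ and $j$ is triggered at $g$. In that case define
\begin{equation}\label{eq:relay}
V_j(a,g)=\begin{cases}D_j(g)&j\in S,\\ N^1_j(g)+1&j\notin S,\ j<n,\\ 1&j=n.\end{cases}
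\end{equation}
Here and below, addition to a value of $V_j$ is modulo $d_j$. In Setting II no $j\in S$ is ever triggered, so $D$ is not needed. Note that $V_j(a,\cdot)$ depends only on the $N^a_i$ with $j\in e_i$ and, if $a=s_j$ and $j\in S$, on $D_j$.

\begin{lemma}\label{lem:relay}
In this construction $W^a_j=N^a_j(W^a_{<j})$ for all $a$ and $j$. Suppose also that
\begin{equation}\label{eq:star}
D_j(g)\ne N_j^{1-s_j}(g)\quad\text{whenever $j\in S$ is triggered at $g$.}
\end{equation}
Then $\{X_n=0\}=\{W^0_S=W^1_S,\ W^1_n=0\}$.
\end{lemma}

\begin{proof}
The exception \eqref{eq:relay} applies to $V_j(a,g)$ only if $g$ departs from the trajectory generated by $N^a$. The first claim follows by induction.

By \eqref{eq:agree} it remains to show that $X_n=1$ if $W^0_S\ne W^1_S$. Let $i$ be the first index in $S$ at which they differ. In Setting I we have $X_{<i}=W^0_{<i}=W^1_{<i}$. In Setting II we have $X_{<i}=W^1_{<i}$ and $s_i=0$. In both cases
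\[
X_i=W_i^{s_i}\ne W_i^{1-s_i}=N_i^{1-s_i}(X_{<i}).
\]
Since $s_{c(i)}=1-s_i$, the vertex $c(i)$ is triggered along $X$.

Now suppose that $j<n$ is triggered along $X$. If $j\in S$, then $s_{c(j)}=1-s_j$, and $c(j)$ is triggered by \eqref{eq:star}. If $j\notin S$, then $s_{c(j)}=1$, and $c(j)$ is triggered by \eqref{eq:relay}. The indices increase, so $n$ is triggered and $X_n=1$.
\end{proof}

We call $N^a$ a \emph{product array} if its entries are independent with $N^a_j(g)\sim p_a(\cdot\mid g)$. Equivalently, its trajectory has distribution $P_a$ and, given the trajectory, the entries off it are independent with distributions $p_a(\cdot\mid g)$. To \emph{attach} a variable to a clique $C$ is to make it a component of $U_C$.

\section{Full graphs}\label{s:full}

Let $N^1$ be a product array with trajectory $W^1$. Using $W^1$ and an independent discrete randomizer $T$, generate a vector $Z$ with the distribution of $V_{\le k}$ under $P_0$ and with $\Pr(Z_S=W^1_S,W^1_n=0)=b_0$. This is possible by \eqref{eq:opt}. Put $N^0_j(g)=Z_j$ for $j\le k$. For $j>k$, draw $N^0_j(g)$ independently from $p_0(\cdot\mid g)$. Put $D_j=N_j^{1-s_j}+1$. By Lemma \ref{lem:relay}, the resulting model reproduces $P$ and has $\psi=1-b_0$.

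Attach $N^1_i$ to $\{1,\dots,k\}\cup e_i$, attach $T$ to $\{1,\dots,k\}$, and attach $N^0_j$ to $\{j\}$ for $j>k$. These variables are independent, and these sets are cliques because $H$ is full. For $j\le k$, $R_j$ is a function of $N^1$ and $T$. For $j>k$, it is a function of $N^0_j$ and the $N^1_i$ with $j\in e_i$. So the model belongs to $\IE(H)$. Since \eqref{eq:bench} is valid under $\RAND$, this proves (i). \qed

\section{Chained graphs: sharpness under single-world assumptions}\label{s:sw}

\subsection{Setting II}

Draw $(W^0,W^1)$ as in \eqref{eq:opt} and extend each $W^a$ to a product array $N^a$. For fixed $a$, the functions $V_j(a,\cdot)$ are generated by the independent variables $N^a_i$, attached to the cliques $e_i$. Hence the model belongs to $\SW(H)$, and Lemma \ref{lem:relay} gives $\psi=1-b_0$.

\subsection{Setting I}

Here the choice $D_j=N_j^{1-s_j}+1$ could violate $\SW(H)$, because it would bring the dependence between the arms into a single arm. We therefore use a coupling in which the entries that $D$ must avoid are independent of the arm in which $D$ is used. We drop the subscript $j$ on arrays, since it is determined by the length of $g$.

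\paragraph{Step 1: the heavy history.}
Call a history $g$ of length at most $k$ \emph{heavy} if $P_0(g)+P_1(g)>1$. The empty history is heavy, prefixes of heavy histories are heavy, and at most one history of each length is heavy. So the heavy histories are the prefixes of a longest one, $h$, of length $l$. Let $\gamma=P_0(h)+P_1(h)-1>0$.

Suppose that $l<k$. By Lemma \ref{lem:couple}, the first $l+1$ coordinates of the two arms can be coupled so that they are never equal as vectors. Under this coupling both begin with $h$ with probability at least $\gamma$. Let $(\xi^0,\xi^1)$ have the conditional distribution of their last coordinates given that event. Then $\xi^0\ne\xi^1$ and $\gamma\Pr(\xi^a=x)\le P_a(h,x)$. Hence
\[
r_a(x)=\frac{P_a(h,x)-\gamma\Pr(\xi^a=x)}{P_a(h)-\gamma}
\]
is a distribution. If the denominator is zero, choose $r_a$ arbitrarily.

\paragraph{Step 2: initial segments.}
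Partition the sample space into events $F_0,F_1,F_*$ with probabilities $1-P_0(h)$, $1-P_1(h)$ and $\gamma$. Define histories $G^0,G^1$ as follows.
\begin{itemize}
\item On $F_a$, draw a trajectory from $P_a$ conditioned on not beginning with $h$. Let $G^a$ be its initial segment up to and including the first departure from $h$. Put $G^{1-a}=h$.
\item On $F_*$, put $G^a=(h,\xi^a)$ if $l<k$, and $G^0=G^1=h$ if $l=k$.
\item If $l=k$, extend $G^1$ on $F_0\cup F_*$, an event of probability $P_1(h)$, to a complete trajectory with distribution $P_1(\cdot\mid h)$. Assign as much of the mass with $Y=1$ as possible to $F_*$.
\end{itemize}
In all cases, every proper prefix of $G^a$ of length less than $k$ is a prefix of $h$.

\paragraph{Step 3: continuation.}
Draw variables $B^a(g)$ independently of each other and of Step 2. If $g$ is a proper prefix of $h$, let $B^a(g)$ be the next coordinate of $h$. If $g=h$ and $l<k$, draw it from $r_a$. In all other cases draw it from $p_a(\cdot\mid g)$. Continue $G^a$ to a complete trajectory $W^a$ by reading $B^a$.

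We have $W^a\sim P_a$. Indeed, departures from $h$ have the correct probabilities by Step 2. If $l<k$, then $\Pr(F_{1-a})=P_a(h)-\gamma$, so $W^a$ begins with $(h,x)$ with probability
\[
\gamma\Pr(\xi^a=x)+\{P_a(h)-\gamma\}r_a(x)=P_a(h,x).
\]
All remaining coordinates are drawn from the conditional distributions of $P_a$.

The vectors $W^0_S$ and $W^1_S$ differ on $F_0\cup F_1$, and also on $F_*$ if $l<k$. So $\Pr(W^0_S=W^1_S,W^1_n=0)$ is zero if $l<k$. If $l=k$, it equals
\[
\{\gamma-P_1(V_S=h,Y=1)\}_+=\{P_0(h)+P_1(V_S=h,Y=0)-1\}_+ .
\]
In both cases it is at most $b_0$.

\paragraph{Step 4: the arrays.}
If $g$ is a prefix of $W^a$, let $N^a(g)$ be the next coordinate of $W^a$. If $g$ is a prefix of neither $W^a$ nor $h$, let $N^a(g)=B^a(g)$. Otherwise let $N^a(g)$ be a new independent draw from $p_a(\cdot\mid g)$. The event $W^a=w$ involves $B^a$ only at prefixes of $w$. Hence, given $W^a$, the entries of $N^a$ off the trajectory are independent with distributions $p_a(\cdot\mid g)$, and $N^a$ is a product array. Put
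\[
D_j(g)=B^{1-s_j}(g)+1 .
\]
Fix $a$. The $D_j$ with $s_j=a$ are functions of disjoint sets of entries of $B^{1-a}$, and $B^{1-a}$ is independent of $N^a$. So the functions $V_j(a,\cdot)$ are generated by independent variables, namely $N^a_i$ attached to $e_i$ and these $D_j$ attached to $\{j\}$. The model belongs to $\SW(H)$.

\paragraph{Step 5: verification of \eqref{eq:star}.}
Let $j\le k$ be triggered at $g$, and put $a=s_j$ and $a'=1-a$. Then $g$ has length less than $k$ and is not a prefix of $W^a$. It suffices to show that $N^{a'}(g)=B^{a'}(g)$.

Suppose that $g$ is a prefix of $h$. Then $W^a$ does not begin with $h$, so $F_a$ has occurred and $W^{a'}$ begins with $h$. If $g\ne h$, both quantities equal the next coordinate of $h$. If $g=h$, then $l<k$ and $G^{a'}=h$, so the next coordinate of $W^{a'}$ was read from $B^{a'}$.

Suppose that $g$ is not a prefix of $h$. If it is not a prefix of $W^{a'}$, the equality holds by definition. If it is, then by the last sentence of Step 2 it is not a proper prefix of $G^{a'}$. So again the next coordinate was read from $B^{a'}$.

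Lemma \ref{lem:relay} and Step 3 now give $\psi\ge1-b_0$, and \eqref{eq:bench} gives equality. \qed

\section{Chained graphs: upper bounds on $\Delta_{\rm cw}$}\label{s:upper}

We have shown that $\UB_{\SW}=1-b_0$. It now suffices to construct members of $\IE(H)$ with small $\Pr(X_n=0)$. First note that
\begin{equation}\label{eq:quarter}
\beta_0\le b_0+1/4 .
\end{equation}
Indeed, at most one $m$ has $\rho(m)>0$, since at each successive $i\in S$ at most one value gives a positive factor. For that $m$ put $u=P_0(V_S=m)$ and $v=P_1(V_S=m,Y=0)$. As $(q+q'-1)_+\le qq'$, we have $\beta_0\le uv$. Finally,
\[
uv-(u+v-1)_+=\min\{uv,(1-u)(1-v)\}\le1/4 .
\]

\subsection{Setting I}\label{s:upperI}

Independently over $j$ and $g$, draw $(N^0_j(g),N^1_j(g))$ from the coupling of $p_0(\cdot\mid g)$ and $p_1(\cdot\mid g)$ in Lemma \ref{lem:couple}. Put $D_j=N_j^{1-s_j}+1$, and attach $(N^0_i,N^1_i)$ to $e_i$. The model belongs to $\IE(H)$ and reproduces $P$. Moreover $\Pr(W^0_S=W^1_S=m)=\rho(m)$, and this event is independent of the entries with $j>k$. Lemma \ref{lem:relay} gives $\psi=1-\beta_0$. By \eqref{eq:quarter}, $\Delta_{\rm cw}\le1/4$.

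\subsection{Setting II, general case}

Take independent product arrays $N^0$ and $N^1$, and attach $(N^0_i,N^1_i)$ to $e_i$. Lemma \ref{lem:relay} gives $\Pr(X_n=0)=\sum_m u_mv_m$, where $u_m=P_0(V_S=m)$ and $v_m=P_1(V_S=m,Y=0)$. If $u_m+v_m\le1$ for all $m$, this sum is at most $\sum_m(u_m+v_m)^2/4\le1/2$. Otherwise some pair $(u,v)=(u_m,v_m)$ has $u+v=1+b_0$, and the sum is at most
\[
uv+(1-u)(1-v)=b_0+2(1-u)(1-v)\le b_0+1/2 .
\]
Hence $\Delta_{\rm cw}\le1/2$.

\subsection{Setting II, every vertex outside $S$ adjacent to all later vertices}

We generate the mediators first and let the confounders adapt to them. For $i\in S$, let $N^a_i(g)$ depend only on the mediator coordinates of $g$. For each value of these coordinates, independently draw $(N^0_i,N^1_i)$ from the coupling in Lemma \ref{lem:couple} of the two conditional distributions of $V_i$ given the earlier mediators.

Let $t\notin S$ and let $g$ have length $t-1$. Write $f^a(g)$ for the values of the mediators after $t$ obtained by running the arrays $N^a_i$ from the mediator coordinates of $g$. For every possible value $f$ of those mediators, independently draw $T^a_t(g,f)$ from the distribution of $V_t$ under $P_a$ given $V_{<t}=g$ and $f$. Set
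\[
V_i(a,g)=N^a_i(g)\quad(i\in S),\qquad V_t(a,g)=T^a_t(g,f^a(g))\quad(t\notin S),
\]
with two exceptions.
\begin{itemize}
\item If $t<n$ and $g_i\ne N^1_i(g_{<i})$ for some $i\in S$ with $c(i)=t$, put $V_t(1,g)=T^1_t(g,f^0(g))+1$.
\item Put $V_n(1,g)=1$ if $g_i\ne N^1_i(g_{<i})$ for some $i\in S$ with $c(i)=n$. Do the same if $g_t\ne T^1_t(g_{<t},f)$ for some $t\notin S$, $t<n$, where $f$ lists the mediator coordinates of $g$ after $t$.
\end{itemize}
Attach $(N^0_i,N^1_i)$ to $e_i\cup\{t\notin S:t<i\}$ and attach $(T^0_t,T^1_t)$ to $\{t,n\}$. These sets are cliques by hypothesis, so the model belongs to $\IE(H)$.

No exception occurs along $W^0$ or $W^1$. The vector $W^a_S$ has the correct distribution. Given the arrays $N$, the other coordinates of $W^a$ are drawn sequentially from $P_a(\cdot\mid V_S=W^a_S)$. So the model reproduces $P$, and $\Pr(W^0_S=W^1_S,W^1_n=0)=\beta_0$.

Suppose that $W^0_S$ and $W^1_S$ first differ at $i$. Then $X_i\ne N^1_i(X_{<i})$. If $c(i)=n$, this gives $X_n=1$. If $c(i)=t<n$, then $X_t=T^1_t(X_{<t},f^0(X_{<t}))+1$. Since $X_S=W^0_S$, the vector $f^0(X_{<t})$ lists the mediator coordinates of $X$ after $t$, and again $X_n=1$. Hence $\psi=1-\beta_0$, and \eqref{eq:quarter} gives $\Delta_{\rm cw}\le1/4$. \qed

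\section{Chained graphs: the constants are attained}\label{s:attain}

In each example of this section, variables that are not mentioned equal $0$, and $\mathbf 0$ denotes a history of zeros. Each example has $b_0=0$, so $\UB_{\SW}=1$ by Section \ref{s:sw}.

\paragraph{The value $1/4$.}
In either setting, if $H$ is not full there are nonadjacent $i<j$ with $i\le k$. In arm $0$ let $V_i$ be uniform on $\{0,1\}$ and $V_k=V_i$. In arm $1$ let $V_j$ be uniform on $\{0,1\}$ and $Y=V_j$. Since $k\in S$, we have $P_0(V_S=m)\le1/2$ for all $m$. Also $P_1(Y=0)=1/2$, so $b_0=0$.

Almost surely $\{W^0=\mathbf0\}=\{V_i(0,\mathbf0)=0\}$ and $\{W^1=\mathbf0\}=\{V_j(1,\mathbf0)=0\}$. Under $\CW(H)$ these events are independent, so both occur with probability $1/4$. By \eqref{eq:agree}, $\psi\le3/4$. Hence $\Delta_{\rm cw}\ge1/4$.

\paragraph{The value $1/2$.}
In Setting II let $i<j$ be nonadjacent with $i\notin S$. If $j\le K$, let $l$ be the first element of $S$ with $l\ge j$. If $j=n$, let $l=K$. In arm $0$ let $V_i$ be uniform on $\{0,1\}$ and $V_l=V_i$. In arm $1$ let $V_l$ be uniform on $\{0,1\}$, and let $V_j=V_l$ if $j\le K$. In both arms $V_S$ is uniform on the same two points and $Y=0$, so $b_0=0$.

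Assume $\CW(H)$. If $j\le K$, then $W^0_l=V_i(0,\mathbf0)$ and $W^1_l=V_j(1,\mathbf0)$ are independent. So $W^0_S=W^1_S$ with probability $1/2$, and $\psi\le1/2$ by \eqref{eq:agree}. If $j=n$, then $X_{<K}=\mathbf0$, and $X_K=V_i(0,\mathbf0)$ is independent of $R_n$. For $x\in\{0,1\}$,
\[
\Pr\{V_n(1,(\mathbf0,x))=0\}\ge\Pr\{W^1=(\mathbf0,x,0)\}=1/2 .
\]
So again $\psi\le1/2$. Hence $\Delta_{\rm cw}\ge1/2$, which completes the proof of (ii). \qed

\section{Broken graphs}\label{s:broken}

Let $i$ be the largest element of $S$ from which there is no chain, and let $d=d_i$. In Setting I every $j$ with $i<j\le k$ is then live. We construct distributions $P^\tau$, $\tau\in\{0,1/d\}$, in which $V_i$ is uniform on its $d$ values in both arms. This implies $b_0=b_1=0$, so the sharp bounds under $\RAND$ are $[0,1]$. We show that
\begin{enumerate}
\item[(1)] for $\tau=0$, $\SW(H)$ implies $\psi=0$;
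\item[(2)] for $\tau=1/d$, $\CW(H)$ implies $\psi\le1/d$;
\item[(3)] for $\tau=1/d$, both $\psi=0$ and $\psi=1$ occur in the single-world model for the graph with no edges, which is contained in $\SW(H)$.
\end{enumerate}
Together these prove (iii).

\subsection{The case $s_i=0$}

This case includes Setting II. Split the vertices $j>i$ with $s_j=1$ into the set $\Lambda$ of live vertices and the set $\Gamma$ of the others, and put $I=\{i\}\cup\Gamma$. We have $n\in\Lambda$, and in Setting I every element of $\Gamma$ exceeds $k$. No $j\in\Lambda$ is adjacent to an earlier element of $I$. Indeed, an edge to $i$ would start a chain, and an edge to an earlier $t\in\Gamma$ would make $t$ live.

In both arms let the $V_t$, $t\in I$, be independent and uniform. Let the other intermediate variables be $0$, and let $Y$ be an independent Bernoulli$(\tau)$ variable. Call a history of length at most $K$ \emph{supported} if it vanishes outside $I$. For a supported $g$ of length $j-1$, induction on the coordinates gives, almost surely,
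\[
\{W^1_{<j}=g\}=\{V_t(1,g_{<t})=g_t\text{ for all }t\in I,\ t<j\}.
\]
This event has positive probability. If $j\in\Lambda$, it is independent of $V_j(1,g)$ under $\SW(H)$. Hence, for supported $g$, we have $V_j(1,g)=0$ almost surely if $j\in\Lambda\setminus\{n\}$, and $V_n(1,g)$ is Bernoulli$(\tau)$.

Next, $X_{\le K}$ is almost surely supported. We have $X_{<i}=\mathbf0$ and $X_i=W^0_i=V_i(0,\mathbf0)$. Let $i<t\le K$ with $t\notin I$, and suppose that $X_{<t}$ is supported. If $t\in\Lambda$, then $X_t=0$ by the last paragraph. Otherwise $s_t=0$ and $X_t=W^0_t=0$. This holds by definition in Setting II. In Setting I it holds because $t\le k$, so that $X_{<t}=W^0_{<t}$.

Claim (1) follows. For (2), the event $X_{\le K}=g$ almost surely equals $\{V_t(s_t,g_{<t})=g_t\text{ for all }t\in I\}$ when $g$ is supported. Under $\CW(H)$ it is independent of $V_n(1,g)$, so $\psi=\tau$.

For (3), let all counterfactuals other than $V_n(1,\cdot)$ be constant in $g$ and mutually independent, with the required marginals. Write $Z=V_i(0,\cdot)$, and put $V_n(1,g)=\mathbf1\{g_i=Z+r\}$. Within each arm the response functions are independent, and the model reproduces $P^{1/d}$. Since $X_i=Z$, we get $\psi=1$ for $r=0$ and $\psi=0$ for $r=1$.

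\subsection{The case $s_i=1$}

This occurs only in Setting I, with $i<k$. Every $j>i$ with $s_j=0$ is live, and is therefore not adjacent to $i$. Let $V_i$ be uniform in both arms, let $V_k$ be an independent Bernoulli$(\tau)$ variable in arm $0$, and let everything else be $0$.

Take $j>i$ with $s_j=0$ and a history $g$ of length $j-1$ that vanishes outside coordinate $i$. Almost surely $\{W^0_{<j}=g\}=\{V_i(0,\mathbf0)=g_i\}$. This event has positive probability and is independent of $V_j(0,g)$ under $\SW(H)$. So $V_j(0,g)=0$ almost surely if $j<k$, and $V_k(0,g)$ is Bernoulli$(\tau)$. It follows that $X_{<k}=W^1_{<k}$. If also $X_k=0$, then $X=W^1$ and $X_n=0$. Thus
\[
\psi\le\Pr\{V_k(0,W^1_{<k})=1\}.
\]
The right side is $0$ if $\tau=0$, which gives (1). Under $\CW(H)$ it equals $\tau$, because $W^1_{<k}$ is almost surely a function of $R_i$, and $R_i\indep R_k$. This gives (2).

For (3), let $Z^0,Z^1$ be independent and uniform on $d$ values. Put $V_i(a,g)=Z^a$, $V_k(0,g)=\mathbf1\{g_i=Z^1+r\}$ and $V_n(1,g)=\mathbf1\{g_k=1\}$, and let all other counterfactuals be $0$. Within each arm the response functions are independent, and the model reproduces $P^{1/d}$. Since $X_i=Z^1$, we get $\psi=1$ for $r=0$ and $\psi=0$ for $r=1$. \qed

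\section{Strictly positive distributions}\label{s:pos}

The sets $\SW(H)$ and $\CW(H)$ are defined by polynomial equations in a finite simplex, so they are compact. Both $P$ and $\psi$ are continuous on them. Hence $\UB_{\SW}$ and $\UB_{\CW}$ are upper semicontinuous in $P$.

Let $P$ be one of the examples above, and take a member of $\SW(H)$ that attains $\UB_{\SW}(P)$. Replace each $V_j(a,g)$, independently with probability $\varepsilon$, by an independent uniform draw. The result is still in $\SW(H)$, and its observed distribution $P^{(\varepsilon)}$ is strictly positive. As $\varepsilon\to0$ we have $P^{(\varepsilon)}\to P$, and the value of $\psi$ converges. Together with semicontinuity this gives
\[
\UB_{\SW}(P^{(\varepsilon)})\to\UB_{\SW}(P),\qquad
\limsup\UB_{\IE}(P^{(\varepsilon)})\le\limsup\UB_{\CW}(P^{(\varepsilon)})\le\UB_{\CW}(P).
\]
Also $\UB_{\RAND}=1-b_0$ is continuous. So the differences exhibited in Sections \ref{s:attain} and \ref{s:broken} are approached or exceeded by strictly positive distributions. This completes the proofs of Theorems \ref{thm:I} and \ref{thm:II}. \qed

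\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:data}]
Part (a) follows from \eqref{eq:bench} and Section \ref{s:upperI}. Under its last hypothesis $\rho$ vanishes identically.

For (b), let $m$ attain $b_0>0$ and put $x=(m,0)$. Let $E_0=\{W^0_{\le K}=m\}$ and $E_1=\{W^1=x\}$. Choose nonadjacent $i<j$. The events $\{V_i(0,x_{<i})\ne x_i\}\subseteq E_0^c$ and $\{V_j(1,x_{<j})\ne x_j\}\subseteq E_1^c$ are independent under $\CW(H)$. Their probabilities are at least $\delta_0=P_0(x_{<i})-P_0(x_{\le i})>0$ and $\delta_1=P_1(x_{<j})-P_1(x_{\le j})>0$. By \eqref{eq:agree},
\[
1-\psi\ge\Pr(E_0\cap E_1)=b_0+\Pr(E_0^c\cap E_1^c)\ge b_0+\delta_0\delta_1 .
\]

For (c), $\CW(H)$ makes $R_1,\dots,R_K$ mutually independent. By positivity, $V_j(a,g)\sim p_a(\cdot\mid g)$ for $j\le K$. The Fr\'echet inequality, applied to each mediator, gives $\Pr(W^0_S=W^1_S=m)\ge\rho(m)$. At most $P_1(V_S=m,Y=1)$ of this mass has $W^1_n=1$, so the bound is valid by \eqref{eq:agree}.

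To attain it, take the arrays of Section \ref{s:upperI}, where now $c(i)=n$ for all $i\le K$. Replace every $N^1_n(g)$ by a single variable $Z$, generated from the mediator arrays and private noise. Choose $Z$ so that $(W^1_S,Z)\sim P_1$, with as much as possible of the mass with $Z=1$ placed on $\{W^0_S=W^1_S\}$. Every $e_i$ contains $n$, so the model belongs to $\IE(H)$. Lemma \ref{lem:relay} gives $1-\psi=\sum_m\{\rho(m)-P_1(V_S=m,Y=1)\}_+$, and at most one term is nonzero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ff}]
The first two claims follow from $\IE(H)\subseteq\FF(H)\subseteq\SW(H)$. The third follows because the models for claim (3) in Section \ref{s:broken} need no confounders and so belong to $\FF(H)$.

For the last claim, let $u,v$ be nonadjacent with $s_u=0$ and $s_v=1$, and let $Z$ be uniform on $\{0,1\}$. Put $V_u(0,\cdot)=Z$. If $v<n$, put $V_v(1,\cdot)=1-Z$ and $V_n(1,g)=\mathbf1\{g_u=1\text{ or }g_v=1\}$. If $v=n$, put $V_n(1,g)=\mathbf1\{g_u=1\text{ or }Z=0\}$. Let all other counterfactuals be $0$. Only one response function is random in each arm, so this model belongs to $\FF(H)$, and it has $\psi=1$. In any member of $\IE(H)$ with the same observed distribution, the events $\{W^0=\mathbf0\}$ and $\{W^1=\mathbf0\}$ have probability $1/2$ and are almost surely determined by $R_u$ and $R_v$, respectively. They are therefore independent, and \eqref{eq:agree} gives $\psi\le3/4$.
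\end{proof}

\end{document}
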